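# Exact formulations of 0/1 polytopes with few second-order cones of unrestricted size

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum multiplicative weights algorithm for second-order cone programs (SOCPs) of Franco Garrido, Dalzell and McArdle pays for the number of cones, but hardly for their size. We ask how many cones are needed to describe a polytope when their size is free. We show that if $A\subseteq\{0,1\}^d$ meets every $s$-dimensional face of the cube, then $\operatorname{conv}(A)$ has an exact formulation with $d^{O(s)}$ cones. For fixed $s$, the exponent is optimal up to an absolute constant factor. Consequently, almost every 0/1 polytope needs only $d^{O(\log d)}$ cones, although its semidefinite formulations have size $2^{\Omega(d)}$. For sparse paving matroids, $6d$ cones suffice. The main ingredient is a way to enforce the $N$ positivity constraints of a simplex, each up to any fixed error, with $\operatorname{polylog}(N)$ cones. In the other direction, the hyperplane separation bound for linear programs also bounds the number of cones, so the perfect matching polytope needs exponentially many.

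## 1 Introduction

**Motivation.** The cone of an SOCP has two size parameters: the number $r$ of second-order cones and the total number $n$ of variables. Franco Garrido, Dalzell and McArdle [FDM25] solve an SOCP with $m$ linear constraints, at scale-invariant inverse precision $\gamma$, using $\widetilde O(\sqrt r\,\gamma^5+\sqrt m\,\gamma^4)$ quantum queries. A cone of any size thus costs about as much as one positivity constraint of a linear program (LP). Their explanation is that a second-order cone has only two eigenvalues, even though it carries a high-dimensional direction, as the cone of a semidefinite program (SDP) does.

This suggests a question about modelling. Splitting one large cone into many small ones is routine. *Can many small cones be traded for a few large ones?* More precisely, how small can $r$ be in a formulation of a given polytope, if $n$ is unrestricted? As usual for extended formulations, each inequality counts as a cone and linear equations are not counted.

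**Our results.** The saving can be exponential, and a nearly exponential saving is typical. The *notch* of a nonempty set $A\subseteq\{0,1\}^d$ is the least $s$ such that $A$ meets every $s$-dimensional face of the cube [BFHW18]. Our main result (Theorem 3) is that a set of notch at most $s$, with $s\geq1$, has a convex hull that can be formulated exactly with $d^{O(s)}$ cones. Nothing else is assumed about $A$. For every fixed $s$, some such sets need $d^{\Omega(s)}$ cones (Theorem 5).

A random set has notch $O(\log d)$. Hence almost every 0/1 polytope has a formulation with $r=d^{O(\log d)}$, while all of its formulations have $n\ge 2^{d/4}/(3\sqrt d)$ (Corollary 1). For base polytopes of sparse paving matroids, a shorter argument gives $r\le 6d$, and again $n$ must be exponential in the worst case (Theorem 2).

The main result rests on a statement about the unit-trace LP (Theorem 1). The simplex in $\mathbb R^N$ needs at least $(N-1)/2$ cones. If each coordinate may drop to $-\theta$, then $(\log N)^{O(\log(2/\theta))}$ cones suffice.

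Large cones do not help with every polytope. The hyperplane separation lower bound for LPs applies to the number of cones, with a constant-factor loss (Theorem 4). In particular, the perfect matching polytope of $K_N$ needs $2^{\Omega(N)}$ cones of whatever size.

**Significance and commentary on the relation between LP, SOCP, and SDP.** When variables are counted, an SOCP is an SDP of the same size, and it can be approximated by an LP that is larger only by a factor logarithmic in the precision [BN01]. When cones are counted, this ordering fails: $r$ can be exponentially smaller than the size of every SDP formulation. In our constructions, the direction inside a cone stores a long string, so that one cone can test whether two strings differ. The difficulty is to combine many such tests without error.

These are results about expressive power, and they do not give faster solvers. In a formulation with $m$ equations, the vector part of each cone can be projected onto a subspace of dimension at most $m$, after which $n\le r(m+1)$. So $m$ is exponential in all of our separations. We also do not determine whether polynomially many cones suffice for a random 0/1 polytope.

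**Comparison to prior work on extended formulations.** Rothvoß [Rot13] showed by counting that some 0/1 polytopes, including matroid polytopes, need exponentially large LPs. The argument was extended to SDPs in [BDP15, AKW18], and to other cones of bounded dimension in [BPT25]. Our results show that the conclusion for almost all 0/1 polytopes is false for the number of second-order cones.

The closest upper bound is due to Fiorini, Huynh and Weltge [FHW21], building on [BZ04]. If $A$ has notch $s$ and is defined by a Boolean formula of size $F$, they give an LP of size $O(dF^s)$. We adapt their recursion on the notch. Our contribution is to replace $F$, which is exponential for almost all $A$, by a fixed polynomial in $d$. Our starting matrix, Hamming distance minus one, was related to formula size by Hrubeš [Hru12]. Locating the first difference of two strings by fingerprints is a standard idea in communication complexity [Nis93]. Here we need an exact version with polynomially many terms.

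Fawzi and Parrilo [FP13] proved that the correlation polytope needs exponentially many cones of size three. Saunderson [Sau20] gave obstructions based on neighborliness, which allow cones of any size. For perfect matchings, exponential lower bounds are known for LPs [Rot17] and have recently been announced for SDPs [OAI26]. These bound $n$, which by our upper bounds does not in general bound $r$.

**Structure.** Section 2 reviews lifts and factorizations. Section 3 treats the simplex and sparse paving matroids. Section 4 proves the main upper bound, and Section 5 the lower bounds. Appendix A proves two tools adapted from the literature.

## 2 Background

We write $[d]=\{0,\dots,d-1\}$, and $\mathbb 1[E]$ for the indicator of a statement $E$. The prefix $(x_0,\dots,x_{i-1})$ of $\mathbf x$ is $\mathbf x_{<i}$. Outside Appendix A.1, we treat a matrix as a function of its row and column. Thus **products of matrices are entrywise**, and a number stands for a constant matrix. A *rectangle* is the indicator matrix of a set of rows times a set of columns, possibly empty. Throughout, $d\ge2$ and implied constants are absolute.

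### 2.1 Second-order cone lifts

As in [FDM25], let $\mathcal L^{(k)}=\{(z_0;\vec z)\in\mathbb R^{n^{(k)}}:\|\vec z\|\le z_0\}$, let $\mathcal L=\mathcal L^{(0)}\times\dots\times\mathcal L^{(r-1)}$, and let $n=\sum_k n^{(k)}$. A cone of size one is a positivity constraint.

**Definition 1 (Cone count).** A *lift* of $Q\subseteq\mathbb R^d$ with $r$ cones and $n$ variables is an affine subspace $W\subseteq\mathbb R^d\times\mathbb R^n$ such that
$$Q=\{\mathbf x:(\mathbf x,\mathbf z)\in W\text{ for some }\mathbf z\in\mathcal L\}.$$
The least possible $r$, over all finite cone sizes, is denoted $r^*(Q)$.

Intersecting $Q$ with an affine subspace does not increase $r^*$. A strictly increasing chain of nonempty faces of $Q$ gives such a chain in $\mathcal L$ [GPT13], where chains have at most $2r+1$ members. Hence $r^*(P)\ge\dim(P)/2$ for every polytope $P$.

The arrowhead matrix turns a lift with $n$ variables into an SDP formulation of size $n$. The bounds of [AKW18, Theorem 1 and Corollary 8] therefore give the following, for $d\ge3$.

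* **(A)** Every family $\mathcal P$ of at least two 0/1 polytopes of positive dimension in $\mathbb R^d$ has a member whose lifts all satisfy $n\ge(\log_2|\mathcal P|/32d^2)^{1/4}$.
* **(B)** For a uniformly random $A\subseteq\{0,1\}^d$, all lifts of $\operatorname{conv}(A)$ satisfy $n\ge2^{d/4}/(3\sqrt d)$, except with probability at most $2^{-2^{d-1}}$.

### 2.2 Slack matrices and their factorizations

**Definition 2 (Ranks).** For a nonnegative matrix $S$, let $\operatorname{rank}_{\rm soc}(S)$ be the least $r$ such that $S(i,j)=\mathbf u_i^\top\mathbf v_j$ with all $\mathbf u_i,\mathbf v_j$ in a product of $r$ second-order cones. Let $\operatorname{rank}_+(S)$ be the least number of nonnegative rank-one matrices that sum to $S$.

We use the following form of the factorization theorem [Yan91, GPT13].

**Lemma 1 (Lifts and factorizations).** *Let $X\subset\mathbb R^d$ be finite and nonempty, let $\mathcal F$ be a finite set of affine functions nonnegative on $X$, and let $S(\ell,\mathbf x)=\ell(\mathbf x)$ be the slack matrix. Let $r$ be the least value of $r^*(Q)$ over sets $Q\supseteq X$ on which all $\ell\in\mathcal F$ are nonnegative. Then $r\le\operatorname{rank}_{\rm soc}(S)\le r+1$.*

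*Proof.* Suppose $\ell(\mathbf x)=\mathbf u_\ell^\top\mathbf v_{\mathbf x}$, and let $W$ be the affine hull of the points $(\mathbf x,\mathbf v_{\mathbf x})$. The identity $\ell(\mathbf x)=\mathbf u_\ell^\top\mathbf z$ holds on all of $W$, and its right side is nonnegative for $\mathbf z\in\mathcal L$. This gives the first inequality.

Conversely, take a lift of $Q$. Replace $\mathcal L$ by its smallest face containing all feasible $\mathbf z$, and restrict $\mathbf z$ to the span of that face. The face is a product of at most $r$ second-order cones, and the lift is now strictly feasible. By conic duality, for each $\ell$ there is $\mathbf u_\ell$ in the face such that $\ell(\mathbf x)=\mathbf u_\ell^\top\mathbf z+\inf_Q\ell$ for all feasible $(\mathbf x,\mathbf z)$. The nonnegative term $\inf_Q\ell$ uses one more cone. ∎

**Definition 3 (Equality matrix).** An *equality matrix* has the form $B(i,j)=\mathbb 1[\phi(i)=\psi(j)]$ for arbitrary labelling functions $\phi,\psi$.

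The zero matrix is an equality matrix. So is any product of equality matrices, by concatenating labels.

**Lemma 2 (Rules for ranks).**

1. *Both ranks are subadditive, and neither increases when rows or columns are repeated or deleted.*
2. *$\operatorname{rank}_{\rm soc}(MS)\le\operatorname{rank}_+(M)\operatorname{rank}_{\rm soc}(S)$ and $\operatorname{rank}_+(MS)\le\operatorname{rank}_+(M)\operatorname{rank}_+(S)$.*
3. *If $B$ is an equality matrix, then $\operatorname{rank}_{\rm soc}(1-B)\le1$.*

*Proof.* Item 1 is immediate. Multiplication by a nonnegative rank-one matrix only rescales the vectors of a factorization, which gives item 2. For item 3, take $\mathbf u_i=(1;\mathbf e_{\phi(i)})$ and $\mathbf v_j=(1;-\mathbf e_{\psi(j)})$, with one standard basis vector for each label. ∎

Item 3 is the only place where our constructions use large cones. Note that item 2 does not bound the rank of a product of *two* matrices of the form $1-B$.

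## 3 Trading many positivity constraints for few cones

We first state the result on the simplex. Its proof refers to Proposition 1, which is shown later in the section.

**Theorem 1 (Simplex).** *Let $N\le2^d$ and $0<\theta\le1$, and let $I_N$ be the identity matrix. Then*
$$\operatorname{rank}_{\rm soc}(I_N+\theta)\le d^{O(\log(2/\theta))}.$$
*Consequently, the same bound holds for $r^*(Q)$ for some $Q$ with*
$$\Big\{\mathbf x\in\mathbb R^N:\mathbf x\ge\mathbf 0,\ \sum_jx_j=1\Big\}\subseteq Q\subseteq\Big\{\mathbf x\in\mathbb R^N:\mathbf x\ge-\theta\mathbf 1,\ \sum_jx_j=1\Big\}.$$

*Proof.* We may take $N=2^d$ and index rows and columns by $\{0,1\}^d$. With the matrices of Proposition 1,
$$I_N+\theta=\Big(1+\theta-\sum_t\rho_t\Big)+\sum_t\rho_t(1-B_t).$$
By Lemma 2, the right side needs at most $2K$ cones. For the second claim, apply Lemma 1 to the vertices of the simplex and the functions $x_j+\theta$, and intersect with $\sum_jx_j=1$. ∎

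### 3.1 The first-difference identity

For $\mathbf a,\mathbf x\in\{0,1\}^d$, put $Z_i=\mathbb 1[a_i\ne x_i]$ and $E_i=\mathbb 1[\mathbf a_{<i}=\mathbf x_{<i}]$. Distinct strings have exactly one first difference, so
$$\mathbb 1[\mathbf a\ne\mathbf x]=\sum_iZ_iE_i.\tag{3.1}$$
On pairs of distinct strings it follows that $\|\mathbf a-\mathbf x\|_1-1=\sum_iZ_i(1-E_i)$, which needs at most $2d$ cones. A variant of this identity already gives an exponential separation.

Let $1\le k\le d-1$, and let $\mathcal C$ be a family of $k$-subsets of $[d]$, any two of which share at most $k-2$ elements. The remaining $k$-subsets are the bases of a *sparse paving matroid*.

**Theorem 2 (Sparse paving matroids).** *The base polytope of a sparse paving matroid on $d$ elements has a lift with at most $6d$ cones. For some of these polytopes, every lift has $n\ge2^{d/4}/\operatorname{poly}(d)$.*

*Proof.* By Edmonds' description in terms of the rank function [Edm70], the polytope is
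$$\Big\{\mathbf x\in[0,1]^d:\sum_ix_i=k,\ \ \sum_{i\in C}x_i\le k-1\text{ for all }C\in\mathcal C\Big\}.$$
If $\mathbf a$ is the indicator vector of $C$, the slack of its inequality at a basis $\mathbf x$ is
$$\tfrac12\|\mathbf a-\mathbf x\|_1-1=\sum_iZ_i\ \mathbb 1\Big[\sum_{j<i}a_j\equiv\sum_{j<i}x_j \bmod 2\Big]\,(1-E_i).$$
Indeed, the number of differences is positive and even, and the right side counts the third, the fifth, and so on. In each summand, the product of the first two factors is a sum of four rectangles. These inequalities therefore need at most $4d$ cones, and the box needs $2d$ more. Lemma 1 gives the lift.

For the lower bound, take $k=\lfloor d/2\rfloor$. The $k$-subsets whose elements have a given sum modulo $d$ form a valid family $\mathcal C$ [GS80]. For some sum, this family has at least $\binom dk/d$ members. Apply (A) to the polytopes of all its subfamilies. ∎

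### 3.2 A decomposition with nearly constant total weight

The coefficients $Z_i$ in (3.1) can sum to $d$. Theorem 1 needs coefficients whose sum is at most $1+\theta$. The gap between $1+\theta$ and that sum must also have small nonnegative rank.

**Proposition 1.** *Let $0<\theta\le1$. For some $K\le d^{O(\log(2/\theta))}$, there are nonnegative matrices $\rho_t$ of rank at most one, equality matrices $B_t$, and coordinates $i_t\in[d]$, for $t\in[K]$, such that on $\{0,1\}^d\times\{0,1\}^d$:*

1. *$\sum_t\rho_tB_t=\mathbb 1[\mathbf a\ne\mathbf x]$;*
2. *$\rho_t(\mathbf a,\mathbf x)=0$ whenever $a_{i_t}=x_{i_t}$;*
3. *$1+\theta-\sum_t\rho_t$ is nonnegative and has nonnegative rank at most $K$.*

We search for the first difference in a $b$-ary tree of polynomial fingerprints. We begin with the step performed at a single node.

Let $q>b$ be a prime, and fix an ordering of $\mathbb F_q$. Identify $v\in\mathbb F_q^b$ with the polynomial $v(\lambda)=\sum_jv_j\lambda^j$, and let $\nu(v)$ be the fraction of $\mathbb F_q$ on which it vanishes. Then $\nu(0)=1$, and $\nu(v)\le b/q$ for $v\neq0$. The same notation applies to prefixes of $v$. For $\lambda\in\mathbb F_q$ and $j\in[b]$, define
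$$
\begin{aligned}
g_\lambda(v)&=\mathbb 1[v(\lambda)\ne0]\,\Big(1+\nu(v)+q\,\nu(v)^2\,\mathbb 1[v(\mu)=0\text{ for all }\mu<\lambda]\Big),\\
w_{\lambda,j}(v)&=\mathbb 1[v_j\ne0]\;\nu(v_{<j})\;g_\lambda(v),\\
\bar w_{\lambda,j}(v)&=\mathbb 1[v_j\ne0]\;\nu(v_{<j})\;\mathbb 1[v(\lambda)\ne0]\,\big(1+\nu(v)+q\,\nu(v)^2\big).
\end{aligned}
$$
The factor $\nu(v_{<j})$ suppresses all nonzero coordinates but the first. The factor $g_\lambda$ compensates exactly for fingerprint collisions.

**Lemma 3 (One node).** *Let $\kappa=\exp(3b^2/q)$.*

1. *If $v\ne0$, the average of $g_\lambda(v)$ over $\lambda\in\mathbb F_q$ is exactly $1$.*
2. *For all $\lambda$ and $v$, we have $\sum_j\bar w_{\lambda,j}(v)\le\kappa$.*
3. *As a matrix indexed by $(y',y)\in\mathbb F_q^b\times\mathbb F_q^b$, the function $w_{\lambda,j}(y-y')$ is a sum of at most $q^9$ terms $\rho B$, with $\rho$ nonnegative of rank at most one and $B$ an equality matrix. The coefficients $\rho$ sum to $\bar w_{\lambda,j}(y-y')$.*

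*Proof.* Since $q>b$, a nonzero $v$ has a first $\lambda$ with $v(\lambda)\ne0$. Writing $\nu=\nu(v)$, the average in item 1 is therefore $(1-\nu)(1+\nu)+\nu^2=1$.

For item 2, we may assume $v\ne0$. In $\sum_j\mathbb 1[v_j\ne0]\nu(v_{<j})$, the first nonzero coordinate contributes $1$ and each later one at most $b/q$. Hence
$$\sum_j\bar w_{\lambda,j}(v)\le(1+b^2/q)(1+b/q+b^2/q)\le\kappa.$$

For item 3, put $v=y-y'$. Each of $\mathbb 1[v_j\ne0]$ and $\mathbb 1[v(\lambda)\ne0]$ is a sum of $q$ rectangles. The matrix $\nu(v)=\frac1q\sum_\mu\mathbb 1[y(\mu)=y'(\mu)]$ has nonnegative rank at most $q^2$, and so does $\nu(v_{<j})$. Expanding $\bar w_{\lambda,j}$ gives at most $q^4(1+q^2+q^4)\le q^9$ rank-one terms. To obtain $w_{\lambda,j}$, multiply the terms coming from $q\nu(v)^2$ by the equality matrix $\mathbb 1[y(\mu)=y'(\mu)\text{ for all }\mu<\lambda]$. For the other terms, take $B=1$. ∎

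*Proof of Proposition 1.* Set
$$b=\big\lceil\sqrt{\log_2d}\,\big\rceil+1,\qquad h=\lceil\log_bd\rceil,$$
and choose a prime $q$ between $6hb^2/\theta$ and $12hb^2/\theta$. Then $\kappa^h\le e^{\theta/2}\le1+\theta$.

Pad both strings with zeros, and place their coordinates, in order, at the leaves of a complete $b$-ary tree of height $h$. Draw $\lambda_1,\dots,\lambda_h$ independently and uniformly from $\mathbb F_q$. The fingerprint of a string at a leaf is its bit there. Its fingerprint at a node of height $l$ is $y(\lambda_l)$, where $y\in\mathbb F_q^b$ lists its fingerprints at the children.

Let $\Delta_u$ be the fingerprint of $\mathbf x$ at node $u$ minus that of $\mathbf a$, and let $v^{u}$ list these differences at the children of $u$. If $u$ has height $l$, then $v^u$ involves only $\lambda_1,\dots,\lambda_{l-1}$, and $\Delta_u=v^u(\lambda_l)$.

For a leaf $i$, let $u_0=i,u_1,\dots,u_h$ be its ancestors, and let $j_l$ be the position of $u_{l-1}$ among the children of $u_l$. Define
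$$G_i(\mathbf a,\mathbf x)=\mathbb E\prod_{l=1}^hw_{\lambda_l,j_l}(v^{u_l}).$$

**Items 1 and 2.** If $a_i=x_i$, the factor with $l=1$ vanishes, so $G_i=0$. Suppose instead that $i$ is the first difference. The strings agree on every subtree to the left of the path, so $v^{u_l}_{<j_l}=0$. The $l$-th factor is then
$$\mathbb 1[\Delta_{u_{l-1}}\ne0]\;g_{\lambda_l}(v^{u_l}).$$
Only the top factor involves $\lambda_h$. By Lemma 3(1), averaging over $\lambda_h$ turns it into $\mathbb 1[\Delta_{u_{h-1}}\ne0]$. This indicator can be dropped, since it is already a factor of $g_{\lambda_{h-1}}(v^{u_{h-1}})$. Continuing down the path leaves $\mathbb 1[\Delta_i\ne0]=1$. Hence
$$\sum_iG_iE_i=\mathbb 1[\mathbf a\ne\mathbf x].$$

Write out the expectation and expand each factor by Lemma 3(3). Absorb $E_i$ and all the other equality factors of a term into one equality matrix. This gives item 1 with at most $b^hq^hq^{9h}\le q^{11h}$ terms, whose coefficients satisfy
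$$\sum_t\rho_t=\mathbb E\sum_i\prod_{l=1}^h\bar w_{\lambda_l,j_l}(v^{u_l}).\tag{3.2}$$
The coefficients from leaf $i$ are nonnegative and their sum vanishes when $a_i=x_i$. This gives item 2. It also shows that the terms from padded leaves can be discarded.

**Item 3.** Fix $\lambda_1,\dots,\lambda_h$. For a node $u$, let $\Pi_u$ be the product of the factors $\bar w$ along the path from the root down to $u$, with $\Pi_{\rm root}=1$. Let $\Sigma_l$ be the sum of $\Pi_u$ over the nodes of height $l$. Then $\Sigma_h=1$, and (3.2) equals $\mathbb E\,\Sigma_0$. Telescoping,
$$\kappa^h-\Sigma_0=\sum_{l=1}^h\kappa^{l-1}(\kappa\Sigma_l-\Sigma_{l-1})=\sum_{l=1}^h\kappa^{l-1}\sum_{u\text{ of height }l}\Pi_u\Big(\kappa-\sum_j\bar w_{\lambda_l,j}(v^u)\Big).$$
The last bracket is nonnegative by Lemma 3(2). It depends on $\mathbf a$ only through $b$ fingerprints, so it has at most $q^b$ distinct rows and nonnegative rank at most $q^b$. Each summand contains just one such bracket, and $\operatorname{rank}_+(\Pi_u)\le q^{9h}$. There are at most $b^h$ internal nodes. Averaging over the $q^h$ choices of the $\lambda_l$ and adding the constant $1+\theta-\kappa^h\geq0$ proves item 3 with
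$$K=q^{11h+b}+1.$$

It remains to estimate $K$. Since $h\le b^2$, we have $q\le12b^4/\theta$. Also $h+b=O(\log d)$ and $(h+b)\log b=O(\log d)$. Therefore $\log K=O(\log d\cdot\log(2/\theta))$. ∎

## 4 Exact lifts of 0/1 polytopes

We now state the main result, again relying on lemmas shown later in the section.

**Theorem 3 (Cone count and notch).** *Let $1\le s\le d$, and suppose $A\subseteq\{0,1\}^d$ meets every $s$-dimensional face of the cube. Then*
$$r^*(\operatorname{conv}A)\le d^{O(s)}.$$

*Proof.* Let $S$ be the slack matrix of a finite system of inequalities describing $\operatorname{conv}A$, with columns indexed by $A$. By Lemma 6, $S$ is a sum of $d^{O(s)}$ terms, each a nonnegative rank-one matrix times at most $s$ factors $1+2B$, with each $B$ an equality matrix. By Lemmas 2 and 5, each term needs $d^{O(s)}$ cones. Lemma 1 gives the lift. ∎

**Corollary 1 (Almost all 0/1 polytopes).** *Let $A\subseteq\{0,1\}^d$ be uniformly random. With probability $1-2^{-\Omega(d)}$, the polytope $\operatorname{conv}A$ has a lift with $d^{O(\log d)}$ cones, and all of its lifts have $n\ge2^{d/4}/(3\sqrt d)$.*

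*Proof.* Let $d$ be large and take $s=\lceil\log_2d\rceil+2$. The cube has $3^d$ nonempty faces, so $A$ misses some $s$-dimensional face with probability at most $3^d2^{-2^s}\le4^{-d}$. Apply Theorem 3 and (B). ∎

### 4.1 Combining several tests

We will apply $s$ successive tests of the form $\mathbf a\neq\mathbf x$. Products of the matrices $1+2B$ keep a constant term, which can absorb the error $\theta$ of Theorem 1. We therefore first express a single test in terms of these matrices.

**Lemma 4 (Partition of unity).** *For some $K'\le d^{O(1)}$,*
$$\mathbb 1[\mathbf a\ne\mathbf x]=\sum_{t\in[K']}\sigma_t\,(1+2B_t),$$
*where each $B_t$ is an equality matrix, and each $\sigma_t$ is nonnegative, has rank at most one, and vanishes whenever $a_{i_t}=x_{i_t}$, for some coordinate $i_t$.*

*Proof.* Apply Proposition 1 with $\theta=1$. Put $P=\sum_t\rho_t$ and $M=2-P$, both of nonnegative rank at most $K$. Since $P+M=2$ and $P$ vanishes when $\mathbf a=\mathbf x$,
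$$\mathbb 1[\mathbf a\ne\mathbf x]=\tfrac12P+\tfrac12M\sum_t\rho_tB_t=\tfrac14\sum_t\rho_t\big(P+M(1+2B_t)\big).$$
Expand $P$ and $M$ into rank-one terms, using the zero equality matrix for the terms from $P$. There are at most $2K^2$ terms, and each inherits its vanishing condition from $\rho_t$. ∎

**Lemma 5 (Products).** *Let $s\ge1$ and $j\le s$. If $B_0,\dots,B_{j-1}$ are equality matrices with at most $2^d$ columns, then*
$$\operatorname{rank}_{\rm soc}\prod_{t\in[j]}(1+2B_t)\le d^{O(s)}.$$

*Proof.* Put $\theta=3^{-s}$ and $B_U=\prod_{t\in U}B_t$. Then
$$\prod_{t\in[j]}(1+2B_t)=\big(1-(3^j-1)\theta\big)+\sum_{\varnothing\ne U\subseteq[j]}2^{|U|}(B_U+\theta),$$
and the first term is a nonnegative constant. Each $B_U$ is an equality matrix. Its columns use at most $2^d$ labels, and all rows that match no column can share one further label. Thus $B_U+\theta$ arises from $I_{2^{d+1}}+\theta$ by repeating and deleting rows and columns. Theorem 1 bounds each of the fewer than $2^s$ summands by $(d+1)^{O(s)}$ cones. ∎

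### 4.2 Recursion on the notch

**Lemma 6.** *Let $A$ be as in Theorem 3, and let $S$ be the slack matrix of finitely many affine functions nonnegative on $A$. Then $S$ is a sum of at most $(K'+1)^s\,2^s(2d+1)$ terms. Each term is a nonnegative matrix of rank at most one times at most $s$ factors $1+2B$, with each $B$ an equality matrix.*

*Proof.* For each row $\ell$, choose a vertex $\mathbf a=\mathbf a(\ell)$ of the cube that minimizes $\ell$. On the vertices of the cube,
$$\ell(\mathbf x)=\ell(\mathbf a)+\sum_ic_iZ_i,\qquad Z_i=\mathbb 1[a_i\ne x_i],$$
where the coefficients $c_i\ge0$ depend only on the row. For $I\subseteq[d]$, let $\mathbf a^I$ be $\mathbf a$ with the coordinates in $I$ flipped, and let $Z_I=\prod_{i\in I}Z_i$.

Put $T=2^s(2d+1)$. We show by induction on $j$ that if $|I|=s-j$, then $SZ_I$ is a sum of at most $(K'+1)^jT$ terms of the stated form, each with at most $j$ factors $1+2B$. The lemma is the case $j=s$. Split the rows into two classes, and treat each class with the other rows set to zero.

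**(i) Rows with $\ell(\mathbf a^I)\ge0$.** On these rows,
$$SZ_I=Z_I\Big(\ell(\mathbf a^I)+\sum_{i\notin I}c_iZ_i\Big),$$
which has nonnegative rank at most $T$.

If $|I|=s$, every row is in this class. Indeed, $\mathbf a^I$ maximizes $\ell$ over the face $\{\mathbf a^J:J\subseteq I\}$, and this face contains a point of $A$. This settles $j=0$.

**(ii) Rows with $\ell(\mathbf a^I)<0$.** Here $\mathbf a^I\notin A$, so every column $\mathbf x$ differs from $\mathbf a^I$. Lemma 4, evaluated at $(\mathbf a^I,\mathbf x)$, gives $1=\sum_t\sigma_t(1+2B_t)$.

Suppose $Z_I\sigma_t\ne0$ at some entry. Then $\mathbf x$ agrees with $\mathbf a^I$ on $I$ and differs from it at $i_t$, so $i_t\notin I$ and $Z_{i_t}=1$. Consequently, on these rows,
$$SZ_I=\sum_{t:\,i_t\notin I}\sigma_t\,(1+2B_t)\;SZ_{I\cup\{i_t\}}.$$

Apply the induction hypothesis to each $SZ_{I\cup\{i_t\}}$. The two classes together give at most $T+K'(K'+1)^{j-1}T\le(K'+1)^jT$ terms. ∎

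## 5 Lower bounds on the number of cones

### 5.1 Hyperplane separation

Write $\|S\|_{\max}$ for the largest entry of $S$, and $\mathcal R$ for the convex hull of the rectangles. We use the following result of Regev and Toner [RT09, Theorem 1.1]. Two parties holding unit vectors $\vec u$ and $\vec v$ of any dimension can, with shared randomness and one two-bit message, output signs whose product has expectation exactly $\vec u^{\top}\vec v$.

**Theorem 4 (Hyperplane separation for the cone count).** *Every nonnegative matrix $S$ is a nonnegative combination of rectangles with total coefficient at most $16\,\|S\|_{\max}\operatorname{rank}_{\rm soc}(S)$.*

*Proof.* Let $M(i,j)=\mathbf u_i^\top\mathbf v_j$ be the contribution of one cone to a factorization of $S$. Since $0\le M\le S$, it suffices to show that $M\in16\|M\|_{\max}\mathcal R$. As $\mathcal R$ is compact, this condition is closed, so we may assume that all the vectors lie in the interior of the cone. By Lemma 7 in the appendix, we can then write
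$$M(i,j)=\|M\|_{\max}\,\alpha_i\beta_j\,(1+\vec u_i^{\top}\vec v_j),$$
with $\alpha_i,\beta_j\in[0,1]$ and $\|\vec u_i\|,\|\vec v_j\|\le1$. Adding one coordinate for the rows and another for the columns makes these unit vectors without changing the products $\vec u_i^{\top}\vec v_j$.

Now $1+\vec u_i^{\top}\vec v_j$ is twice the probability that the two outputs of the Regev–Toner protocol agree. For fixed randomness, this event is a disjoint union of eight rectangles, one for each message and common output. So this matrix lies in $16\mathcal R$. Finally, the matrix $(\alpha_i\beta_j)$ lies in $\mathcal R$, and $\mathcal R$ is closed under entrywise products. ∎

**Corollary 2 (Perfect matchings).** *For even $N$, every lift of the perfect matching polytope of $K_N$ has $2^{\Omega(N)}$ cones.*

*Proof.* Rothvoß [Rot17] proves the following for all large $N$ in a fixed arithmetic progression. There are a slack matrix $S$ of odd-cut inequalities, with $\|S\|_{\max}\le N$, and a matrix $Y$ such that $\langle Y,S\rangle=1$, while $\langle Y,R\rangle\le2^{-\Omega(N)}$ for every rectangle $R$ avoiding the zeros of $S$.

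Rectangles with positive coefficient in Theorem 4 must avoid those zeros. With Lemma 1, a lift with $r$ cones therefore satisfies $1\le16N(r+1)2^{-\Omega(N)}$. The other even values of $N$ follow because smaller perfect matching polytopes are faces of larger ones. ∎

### 5.2 Optimality of the exponent

**Theorem 5.** *There is a constant $c>0$ such that, for every fixed $s\ge1$ and all sufficiently large $d$, some $A\subseteq\{0,1\}^d$ of notch at most $s$ satisfies $r^*(\operatorname{conv}A)\ge d^{cs}$.*

The proof uses the gadget method for LP lower bounds [GLM+16, KMR17], with an encoding that keeps the vertices sparse. A *conical $D$-junta* on $\{0,1\}^k$ is a nonnegative combination of conjunctions of at most $D$ literals.

We need the following theorem of Grigoriev and Schoenebeck [Gri01, Sch08]. There are constants $C$ and $0<c_0<1$ such that, for all large $k$, some unsatisfiable system of $L\le Ck$ parity equations, each on three of $k$ variables, has this property: the nonnegative function
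$$f(\mathbf z)=\#\{\text{equations violated by }\mathbf z\}-1$$
on $\{0,1\}^k$ is not a sum of squares of polynomials of degree at most $D=\lfloor c_0k\rfloor$. Since a conjunction equals its own square, $f$ is not a conical $D$-junta.

*Proof of Theorem 5.* For $s$ below any fixed constant, the cube itself is an example when $c$ is small, since it needs at least $d/2$ cones. Otherwise, take the system above with $k=\lfloor(s-1)/C\rfloor$, and put $q=\lfloor(d/L)^{1/3}\rfloor$.

Index $Lq^3$ of the $d$ coordinates by pairs $(e,\omega)$, where $e$ is an equation and $\omega\in[q]^3$. For $\xi\in[q]^k$, let $\chi(\xi)\in\{0,1\}^d$ have a one at $(e,\omega)$ exactly when $\xi$ restricts to $\omega$ on the variables of $e$, and zeros elsewhere. Each $\chi(\xi)$ has weight $L$. Set
$$A=\{\chi(\xi):\xi\in[q]^k\}\cup\{\mathbf x\in\{0,1\}^d:\|\mathbf x\|_1>L\}.$$
Every face of dimension $L+1\le s$ contains a point of weight greater than $L$, so $A$ has notch at most $s$. The convex hull of the $\chi(\xi)$ is a face of $\operatorname{conv}A$, so it has a lift with $r=r^*(\operatorname{conv}A)$ cones.

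For a table $y\in\{0,1\}^{[k]\times[q]}$, put $\mathbf z(y,\xi)=(y_{i,\xi_i})_{i\in[k]}$. Whether $\mathbf z(y,\xi)$ violates $e$ depends only on $y$ and the restriction of $\xi$ to the variables of $e$. Hence $S(y,\xi)=f(\mathbf z(y,\xi))$ is, for each $y$, a nonnegative affine function of $\chi(\xi)$. By Lemma 1 and Theorem 4,
$$S=\sum_Rc_RR,\qquad c_R\ge0,\qquad\sum_Rc_R\le16L(r+1).$$

For uniform $(y,\xi)$, let $p_R(\mathbf z)$ be the probability that $(y,\xi)\in R$ and $\mathbf z(y,\xi)=\mathbf z$. Since $\mathbf z(y,\xi)$ is uniform, $2^{-k}f=\sum_Rc_Rp_R$. Lemma 8 in the appendix then gives a conical $D$-junta $g$ with
$$|2^{-k}f-g|\le\delta g+16L(r+1)\,2^{k+1}q^{-D/2},$$
where $\delta\to0$ as $q\to\infty$.

Suppose $r\le q^{D/4}$ for infinitely many $d$. As $k$ is fixed, $f$ would be a limit of conical $D$-juntas. These form a finitely generated and hence closed cone, which contradicts the choice of $f$. So for all large $d$,
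$$r>q^{D/4}\ge d^{D/13}=d^{\Omega(s)}.\qquad∎$$

## A Lower bound toolset

### A.1 Balancing a factorization

The next lemma is a single-cone version of the rescaling arguments in [BDP15, BPT25]. We need its constant to be independent of the cone size. In this subsection, matrix products have their usual meaning.

**Lemma 7.** *Let $M(i,j)=\mathbf u_i^\top\mathbf v_j$ for finitely many vectors in the interior of one second-order cone. Then $M$ has such a factorization whose scalar parts satisfy $(\max_iu_{i,0})(\max_jv_{j,0})\le\|M\|_{\max}$.*

*Proof.* The claim is immediate for a cone of size one. Otherwise, let $J=\operatorname{diag}(1,-1,\dots,-1)$. On the hyperboloid $\{\mathbf o:o_0=\sqrt{1+\|\vec o\|^2}\}$, consider
$$\Phi(\mathbf o)=\big(\max_i\mathbf u_i^\top\mathbf o\big)\big(\max_j\mathbf v_j^\top J\mathbf o\big).$$
The vectors are interior, so $\Phi\to\infty$ as $o_0\to\infty$, and $\Phi$ has a minimizer. Let $\Lambda$ be a Lorentz boost taking $\mathbf e=(1;\vec0)$ to that minimizer. Replace $\mathbf u_i$ by $\Lambda^\top\mathbf u_i$ and $\mathbf v_j$ by $\Lambda^{-1}\mathbf v_j$. This preserves $M$ and the cone. Since $\Lambda^{-1}=J\Lambda^\top J$, it moves the minimizer to $\mathbf e$.

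Let $\alpha$ and $\beta$ now be the two maximal scalar parts. The sets
$$\operatorname{conv}\{\vec u_i/\alpha:u_{i,0}=\alpha\}\quad\text{and}\quad\operatorname{conv}\{\vec v_j/\beta:v_{j,0}=\beta\}$$
must intersect. Otherwise, some direction has a smaller inner product with every point of the first set than with any point of the second. Moving $\vec o$ from $\vec0$ in that direction would decrease $\Phi$ to first order.

Let $\vec z$ be a common point. The corresponding weighted average of the entries of $M$ equals $\alpha\beta(1+\|\vec z\|^2)$. Hence $\alpha\beta\le\|M\|_{\max}$. ∎

### A.2 Rectangles and conical juntas

The next lemma follows the decomposition method of [GLM+16, GPW17]. The notation is that of Section 5.2.

**Lemma 8.** *Let $1\le D\le k$ and $\delta=2^k(8k)^{k/2}q^{-1/8}$. For every rectangle $R$ there is a conical $D$-junta $g_R$ such that, pointwise,*
$$|p_R-g_R|\le\delta g_R+2^{k+1}q^{-D/2}.$$

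*Proof.* Write $R=Y\times X$ with $X\subseteq[q]^k$. While the remainder of $X$ has density at least $q^{-D/2}$ in $[q]^k$, repeat the following step. Choose an inclusion-maximal $I\subseteq[k]$, possibly empty, such that some value of $\xi_I$ is taken by at least a $q^{-|I|/2}$ fraction of the remainder. Remove the part $X'$ with that value.

The density of $X'$ lies between $q^{-D/2-|I|/2}$ and $q^{-|I|}$, so $|I|\le D$. By maximality, for every nonempty $U$ disjoint from $I$, each value of $\xi_U$ has probability at most $q^{-1/2}$ in $X'$.

For each part $X'$, split $Y$ according to the bits $(y_{i,\xi_i})_{i\in I}$, and discard the pieces of density below $q^{-k}$. Together with the final remainder of $X$, the discarded pairs have probability at most $q^{-D/2}+2^kq^{-k}\le2^{k+1}q^{-D/2}$.

On a surviving piece $Y'\times X'$, the bits $\mathbf z_I$ are constant. For nonempty $U$ disjoint from $I$, put
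$$\psi(y)=\mathbb E_{\xi\in X'}\prod_{i\in U}(-1)^{y_{i,\xi_i}}.$$
This polynomial has degree at most $k$. Its Fourier coefficients are the probabilities of the values of $\xi_U$, so $\|\psi\|_2\le q^{-1/4}$. Hypercontractivity gives $\|\psi\|_p\le(p-1)^{k/2}\|\psi\|_2$ for $p\ge2$ [OD14, Theorem 9.21]. By Hölder's inequality with $p=8k$,
$$\big|\mathbb E_{y\in Y'}\psi(y)\big|\le q^{k/p}\|\psi\|_p\le(8k)^{k/2}q^{-1/8}.$$

This bounds every nontrivial Fourier coefficient of the distribution of the remaining bits of $\mathbf z$ on the piece. By Fourier inversion, each of their values has probability $(1\pm\delta)2^{-(k-|I|)}$. The piece therefore contributes to $p_R$ a nonnegative multiple of the conjunction fixing $\mathbf z_I$, up to relative error $\delta$. Let $g_R$ be the sum of these multiples. ∎

## References

[AKW18] G. Averkov, V. Kaibel, and S. Weltge. Maximum semidefinite and linear extension complexity of families of polytopes. *Math. Program.*, 2018. arXiv:1605.08538.

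[BDP15] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015. arXiv:1305.3268.

[BFHW18] Y. Benchetrit, S. Fiorini, T. Huynh, and S. Weltge. Characterizing polytopes in the 0/1-cube with bounded Chvátal–Gomory rank. *Math. Oper. Res.*, 2018.

[BN01] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

[BPT25] A. Brown, K. Pashkovich, and L. Tunçel. Normalizations of factorizations over convex cones and their effects on extension complexity. arXiv:2501.03025, 2025.

[BZ04] D. Bienstock and M. Zuckerberg. Subset algebra lift operators for 0-1 integer programming. *SIAM J. Optim.*, 2004.

[Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[FDM25] M. I. Franco Garrido, A. M. Dalzell, and S. McArdle. Quantum and classical algorithms for SOCP based on the multiplicative weights update method. arXiv:2507.14127, 2025.

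[FHW21] S. Fiorini, T. Huynh, and S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Math. Program.*, 2021.

[FP13] H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

[GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.

[GPT13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013. arXiv:1111.3164.

[GPW17] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

[Gri01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.

[GS80] R. L. Graham and N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Trans. Inform. Theory*, 1980.

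[Hru12] P. Hrubeš. On the nonnegative rank of distance matrices. *Inform. Process. Lett.*, 2012.

[KMR17] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017.

[Nis93] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[OAI26] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, October 2026.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Rot13] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*, 2013.

[Rot17] T. Rothvoß. The matching polytope has exponential extension complexity. *J. ACM*, 2017.

[RT09] O. Regev and B. Toner. Simulating quantum correlations with finite communication. *SIAM J. Comput.*, 2009. arXiv:0708.0827.

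[Sau20] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 2020. arXiv:1902.06401.

[Sch08] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *FOCS*, 2008.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 1991.
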